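# Propagation and Exact Tail Probabilities for Spatially Adaptive Colocalization Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatially adaptive colocalization analysis (SACA) scores each pixel of a two-channel image by Kendall's tau, using weights learned from the same image. Its propagation and separation theorems assume that the weights are independent of the data. For smooth kernels we remove this assumption and determine what it conceals. Propagation and separation hold at the original tuning $D=\sqrt{\log n}$, with the explicit constants that a union bound gives for fixed weights. The tail of a score, however, is not Gaussian. Throughout the Cramér zone, up to a constant multiple of $D$, it is asymptotic to the Gaussian tail divided by a determinant that can be computed in advance. For kernels with nonzero curvature at the origin, Bonferroni $p$-values are consequently too small by a constant factor when $D$ is a large multiple of $\sqrt{\log n}$. A shift of the threshold restores the nominal level.

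## I. Introduction

A colocalization map shows where two fluorescent labels are associated within a cell. The SACA procedure of Wang, Arena, Becker, Bement, Sherer, Eliceiri and Yuan [1] builds such a map by growing a window around each pixel. At every step it discounts neighbors whose current estimates disagree with the estimate at the center. The final estimates are standardized and compared with normal quantiles.

The main result of [1] is a propagation theorem: in a homogeneous image of $n$ pixels, all adaptive factors stay above $1/\sqrt2$ with high probability. A local version and a separation theorem accompany it. All three assume that the weights are independent of the observations. Since the weights are functions of the observations, this holds only if they are almost surely constant. Even granting the assumption, a lower bound on the weights says little about the accuracy of a $p$-value of order $1/n$.

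We strengthen this theory in two ways. First, we prove propagation for the actual weights with explicit constants and a growing number of steps. The feedback from estimates to weights need not be small. The proof uses the fact that noise cannot be large at many scales in the same place.

Second, we find the exact tail of the adaptive score. This is our main contribution. Under the null hypothesis,
$$
\mathbb P(Z>z)\sim\frac{\bar\Phi(z)}{\det(I-\gamma J_\gamma)},\qquad \gamma=\frac{2z}{3D},
$$
where $\bar\Phi$ is the standard normal tail and $J_\gamma$ is the Jacobian of a deterministic weight map at a fixed point. Fixed weights give determinant one. Independence therefore predicts the right exponent but, in general, the wrong probability.

These results require kernel smoothness that [1] does not assume. Section III states the restrictions.

### A. Related Work

Adaptive weights smoothing is due to Polzehl and Spokoiny [2], [3]. The independence assumption originates in [3], which also uses a memory step to stabilize the estimates. Becker and Mathé [4] dispense with both. They assume instead a propagation condition on the quantiles of the adaptive estimator, checked by simulation, and deduce exponential bounds.

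Li et al. [5] and Zhu, Fan and Kong [6] obtain normal approximations for related smoothers as the number of independent images grows. Here there is only one image. Jin, Grama and Liu [7] obtain independent weights by splitting the pixels, which changes the procedure.

Cramér-type theorems for nonlinear statistics, such as [8], give conditions under which the nonlinear part does not affect the tail. In our problem it does. Determinants of the same kind appear in Breitung's tail approximation [9] and in Ramer's Gaussian change of variables [10]. We combine that idea with Cramér's tilting and Lindeberg's replacement method.

Section II defines the scores and the correction, and Section III discusses the assumptions. Section IV states the results and Section V concludes. Proofs are in the Appendix.

## II. Adaptive Colocalization Scores

### A. Weights and Scores

Let $\mathbb I\subset\mathbb Z^d$ contain $n$ pixels with independent intensities $V_i=(X_i,Y_i)$. For fixed thresholds, let $\mathbb S=\{i:X_i>t_X,\ Y_i>t_Y\}$. All probabilities are conditional on $\mathbb S$, and $F_i$ denotes the conditional law of $V_i$ for $i\in\mathbb S$.

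Write $h(V,V')=\operatorname{sign}(X-X')\operatorname{sign}(Y-Y')$. Nonnegative weights $w$ define
$$
\tau(w)=\frac{\sum_{i\ne j}w_iw_jh(V_i,V_j)}{\sum_{i\ne j}w_iw_j},\qquad N(w)=\frac{(\sum_iw_i)^2}{\sum_iw_i^2},
$$
with $0/0=0$. For independent $V,V'\sim F$, put $Q=\mathbb Eh(V,V')$ and $\sigma^2=4\operatorname{Var}\mathbb E[h(V,V')\mid V]$. Independent continuous channels have $Q=0$ and $\sigma=2/3$.

Distances are Euclidean or $\ell_\infty$, and $B(k,r)$ is the open ball in $\mathbb I$. The radii are $r_t=r_0c_r^t$, with $r_0\ge1$ and $c_r>1$. Given kernels $\mathbf K_l$ and $\mathbf K_s$, set $K(x)=\mathbf K_l(\operatorname{dist}(x,0))$ and $\phi(x)=\mathbf K_s(|x|)$. The nonadaptive weights are
$$
\ell_i^t(k)=K((i-k)/r_t)\mathbf 1\{i\in\mathbb S\}.
$$
SACA starts from $w^0=\ell^0$ and iterates
$$
w_i^{t+1}(k)=\ell_i^{t+1}(k)\,\phi\Big(\sqrt{\tilde N_k^t}\,(\tau_i^t-\tau_k^t)/D\Big),\tag{1}
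$$
where $\tau_k^t=\tau(w^t(k))$ and $\tilde N_k^t=N(w^t(k))$. The last term of (1) is the *adaptive factor*. We also write $N_k^t=N(\ell^t(k))$.

At a step $T^L\le t<T^U$, pixel $k$ is frozen in its previous state if $(\tilde N_k^{T^L})^{1/2}|\tau_k^t-\tau_k^{T^L}|>\eta D$, where $\eta>0$. The score at a step $T\le T^U$ is
$$
Z_k=\sqrt{\tilde N_k^T}\,(\tau_k^T-Q)/\sigma .
$$
Under the null hypothesis this is the score of [1].

### B. The Correction Factor

Fix $k$ and $T$. For a real array $v=(v_i)$, run (1) with $D=1$ and no freezing, replacing $\tau(w)$ by the weighted mean $\sum w_iv_i/\sum w_i$. Define
$$
\mathbf u(v)=w^T(k)/|w^T(k)|,
$$
where $|\cdot|$ is the Euclidean norm. For small $\gamma\ge0$, let
$$
u_\gamma=\mathbf u(\gamma u_\gamma),\qquad J_\gamma=d\mathbf u(\gamma u_\gamma),\qquad \Psi_k(\gamma)=\frac1{\det(I-\gamma J_\gamma)}.\tag{2}
$$
The fixed point $u_\gamma$ can be found by iteration. The function $\Psi_k$ depends only on the kernels, the radii and $\mathbb S$.

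## III. Practical Considerations

### A. Choice of Kernels

We assume the following throughout.

- **(K1)** $\mathbf K_l$ is continuous and nonincreasing, equals one at zero and vanishes on $[1,\infty)$. Moreover $K\in H^s(\mathbb R^d)$ for some $s>d/2$.
- **(K2)** $\mathbf K_s$ is nonnegative and nonincreasing, and equals one at zero. For some $z_0>0$, $\phi$ is $C^\infty$ and at least $1/\sqrt2$ on an open interval containing $[-z_0,z_0]$.

The location kernel $(1-x)_+$ of [1] satisfies (K1) for planar images with either distance. Indeed, $\nabla K$ is bounded and of bounded variation, so $K\in H^s$ for every $s<3/2$. Smoother kernels cover higher dimensions.

An example for (K2) is $(1-x^2/z_1^2)_+^2$, with $z_0=z_1/3$. The kernel $(1-x/2)_+^2$ is not covered, because $\phi$ has a corner at zero. It is used in the experiments of [1], but it also violates the kernel condition in the theorems of [1].

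### B. Regular Regions

For a nonempty set $\mathbb J$ of target pixels, define $\mathbb J_T=\mathbb J$ and $\mathbb J_{t-1}=\bigcup_{k\in\mathbb J_t}B(k,r_t)$ for $0\le t\le T$. The set $\mathbb J_{-1}$ is the generalized neighborhood of [1].

Call $\mathbb J$ *regular up to step $T$* if $F_i=F$ on $\mathbb S_0=\mathbb S\cap\mathbb J_{-1}$ and, for a constant $b_0>0$,
$$
\sum_{i\ne j}\ell_i^t(k)\ell_j^t(k)\ge b_0r_t^{2d}\qquad(k\in\mathbb J_t,\ 0\le t\le T).\tag{3}
$$
For a cubic image of side at least $r_T$ and fixed $r_0$, (3) holds whenever every initial window has two signal pixels of positive weight. If $r_0=1$, step 1 is nonadaptive and can serve as the initial step.

Let $S_b$ be a constant such that
$$
N_k^t\le S_b^2N_i^t,\qquad N_k^{t'}\le S_b^2N_k^t\tag{4}
$$
whenever $t'\le t\le T$, $k,i\in\mathbb J_t$ and $i\in B(k,r_{t+1})$. It exists by (3).

The dimension, the kernels and $c_r,b_0,S_b,z_0,\eta$ are fixed, and constants $c,C$ may depend on them. Everything else, including $T$, may vary in the limits below.

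## IV. Theoretical Properties

We first record the benchmark for fixed weights.

**Proposition 1.** *For deterministic weights with at least two positive entries,*
$$
\mathbb P\big(\sqrt{N(w)}\,|\tau(w)-\mathbb E\tau(w)|>x\big)\le2e^{-x^2/8}.
$$

Proposition 1 of [1] has exponent $x^2/2$ for equal weights, which would force $\sigma\le1$ by the central limit theorem. This fails in general. A law with mass $3/4$ on a decreasing segment and mass $1/4$ on an increasing segment to its upper right has $\sigma^2=27/16$. Our constants therefore differ from those of [1].

**Theorem 1 (Propagation).** *Let $D=\sqrt{\log n}$ and let $\mathbb J$ be regular up to step $T$. Put $\bar\sigma=2$. If $r_0^d/\log n\to\infty$, one may instead take any positive constant $\bar\sigma\ge\sigma$. Fix $\vartheta>0$ with $(1+2S_b)\vartheta\le\min(z_0,\eta)$.*

*With probability at least $1-n^{1-\vartheta^2/(2\bar\sigma^2)+o(1)}$, for all $t\le T$ and $k\in\mathbb J_t$, pixel $k$ is not frozen by step $t$, and*
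$$
\sqrt{\tilde N_k^t}\,|\tau_k^t-Q|\le\vartheta\sqrt{\log n},\qquad w_i^t(k)\ge\ell_i^t(k)/\sqrt2\quad\text{for all }i.
$$

Taking $\mathbb J=\mathbb I$ gives global propagation, and taking $\mathbb J=\{k\}$ gives local propagation. A smooth kernel meeting the condition of [1] allows $\vartheta=2$, provided $\eta\ge2(1+2S_b)$. Under the null hypothesis and with $r_0^d/\log n\to\infty$, the failure probability is then at most $n^{-7/2+o(1)}$, compared with $2T^U/n$ in [1].

**Theorem 2 (Separation).** *Suppose $\mathbf K_s=0$ on $[z_1,\infty)$. Let two sets satisfy the hypotheses of Theorem 1, with levels $Q_1,Q_2$ and with $N_k^T\ge N$ on both. If*
$$
|Q_1-Q_2|\ge(z_1+2\vartheta)\sqrt{2\log n/N},
$$
*then, with the probability stated in Theorem 1, every adaptive factor between the two sets computed from step $T$ is zero.*

*If $T=T^L$ and $z_1+2\vartheta$ is replaced by $z_1+2\vartheta+2\eta$, the same holds at every step $T^L\le t<T^U$ for each center $k$ with $\tilde N_k^t\ge N/2$.*

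The main theorem measures the remaining effect of adaptation.

**Theorem 3 (Exact tails).** *Let $\{k\}$ be regular up to step $T$, with $\sigma\ge\sigma_0>0$. There are $c,C>0$, depending also on $\sigma_0$, such that if*
$$
D\to\infty,\quad r_T\to\infty,\quad D^2\ge CT,\quad 0\le z\le cD,\quad z=o(r_T^{d/6}),
$$
*then*
$$
\mathbb P(Z_k>z)=\Psi_k(\sigma z/D)\,\bar\Phi(z)\,(1+o(1)).
$$
*The same formula holds for $\mathbb P(Z_k<-z)$.*

The effective sample size has order $r_T^d$, so the last condition is the classical Cramér zone. The image size does not enter. To describe $\Psi_k$, put $\kappa=-\phi''(0)/2\ge0$.

**Proposition 2.** *Let $\{k\}$ be regular up to step $T$. There is a constant $\gamma_0>0$ such that, on $[0,\gamma_0]$, the fixed point in (2) exists and is unique, $\log\Psi_k$ is $C$-Lipschitz, and*
$$
\log\Psi_k(\gamma)=\beta_k\gamma^2+O(\gamma^4),\qquad |\beta_k|\le C.
$$
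*Suppose also that $T\ge1$ and that every lattice point within distance $2r_T$ of $k$ lies in $\mathbb S$. As $r_T\to\infty$,*
$$
\beta_k\to\beta=2\kappa\int k_1(x)\Upsilon(x)\{k_1(x)\Upsilon(x)+k_2(0)-k_2(x)\}\,dx,\tag{5}
$$
*where $k_1=K/\|K\|_2$, $k_2(x)=c_r^{d/2}k_1(c_rx)$ and $\Upsilon(x)=(k_1*k_2)(0)-(k_1*k_2)(x)$. If $\kappa>0$, then $\beta>0$.*

For such kernels, adaptation inflates the tail. This has a direct consequence for multiple testing.

**Corollary 1.** *Test $n'\to\infty$ pixels, each regular up to step $T$ with independent continuous channels. Suppose $D^2\ge C(T+\log n')$ for a sufficiently large $C$, and $r_T^d/(\log n')^3\to\infty$. Fix $\alpha\in(0,1)$, and put $z=\bar\Phi^{-1}(\alpha/n')$ and $\gamma=2z/(3D)$.*

*(a) The rule $Z_k>z+z^{-1}\log\Psi_k(\gamma)$ makes $\alpha+o(1)$ false rejections on average. Its family-wise error is at most $\alpha+o(1)$.*

*(b) If the conditions for (5) hold at these pixels and $\kappa>0$, the uncorrected rule $Z_k>z$ makes*
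$$
\alpha\exp\{\beta\gamma^2+O(\gamma^4)+o(1)\}
$$
*false rejections on average. This tends to $\alpha$ if and only if $D^2/\log n'\to\infty$.*

*(c) If in addition the generalized neighborhoods are disjoint and $D^2/\log n'$ is bounded, the family-wise error of the uncorrected rule has lower limit greater than $\alpha$ for all sufficiently small $\alpha$.*

Part (c) makes no claim for overlapping windows, where the union bound can be conservative.

## V. Concluding Remarks

For smooth kernels, reusing an image to choose the weights leaves the fixed-weight propagation constants unchanged. It does change tail probabilities, by the computable factor (2).

Our results are asymptotic, and we report no simulations. They assume independent pixels and fixed intensity thresholds. Kernels with a corner at zero remain open, as does the tail formula when $z/D$ is large.

## Appendix: Proofs

### A. Proof of Proposition 1

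McDiarmid's inequality [11] states that a function of independent variables with bounded differences $c_i$ deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/\sum c_i^2)$.

Put $p_i=w_i/\sum_jw_j$ and $P=\sum p_i^2$. For $\tau(w)$ we can take $c_i=4p_i(1-p_i)/(1-P)$. Since
$$
p_i(1-p_i)-p_j(1-p_j)=(p_i-p_j)(1-p_i-p_j),
$$
both $p_i(1-p_i)$ and $p_i$ are ordered oppositely to $1-p_i$. Two applications of Chebyshev's association inequality under $p$ give
$$
\sum p_i^2(1-p_i)^2\le(1-P)\sum p_i^2(1-p_i)\le P(1-P)^2.
$$
Hence $\sum c_i^2\le16/N(w)$. ∎

### B. The Iteration in a Function Space

Write $m_t=r_t^d$, $m=m_T$ and $\omega=c_r^{-d}$. All sums over pixels now run over $\mathbb S_0$.

Choose a smooth even $\tilde\phi:\mathbb R\to[1/\sqrt2,1]$ equal to $\phi$ on $[-z_0,z_0]$. The *relaxed procedure* uses $\tilde\phi$ and never freezes a pixel. By induction, it agrees with SACA on every $\mathbb J_t$ provided that, for these pixels, its kernel arguments lie in $[-z_0,z_0]$ and its freezing statistics are at most $\eta D$.

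**Function spaces.** Fix $\chi\in C_c^\infty(\mathbb R^d)$ whose translates $\chi_a$, $a\in\mathbb Z^d$, sum to one. Let $\mathcal A$ be the Banach space of functions with finite norm
$$
\|f\|=\sup_a\|\chi_af\|_{H^s}.
$$
We have $\|f\|_\infty\le C\|f\|$, $\|f(c_r\cdot)\|\le C\|f\|$ and
$$
\|fg\|\le C(\|f\|_\infty\|g\|+\|f\|\|g\|_\infty).\tag{6}
$$
These follow by localization from the same inequalities for $H^s$. For the product inequality see [12, Corollary 2.86].

Let $\mathcal B$ be the Banach algebra of functions $W(x,y)=\sum_lf_l(x)g_l(y)$, with norm $\|W\|=\inf\sum_l\|f_l\|\|g_l\|$.

**Lemma 1.** *For real $f\in\mathcal A$,*
$$
\|e^{\mathrm if}\|\le C(1+\|f\|_\infty)^C(1+\|f\|).\tag{7}
$$
*For smooth $G$ and real $f_1,\dots,f_p$, we have $\|G(f_1,\dots,f_p)\|\le C(1+\sum\|f_l\|)$, with $C$ depending on $G$ and the sup norms. This map into $\mathcal A$ is smooth, and each derivative is bounded on bounded sets. The smoothness statement also holds with values in $\mathcal B$ when some $f_l$ are evaluated at $x$ and the others at $y$.*

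*Proof.* If $\|f\|_\infty\le1$, then (6) gives $\|f^j\|\le C^j\|f\|$, and the exponential series proves (7). The general case follows by repeated use of $\|e^{2\mathrm if}\|\le C\|e^{\mathrm if}\|$.

Now cut $G$ off outside the relevant range and apply Fourier inversion. The rapid decay of $\hat G$ absorbs the polynomial growth in (7), also after differentiation under the integral. ∎

**The recursion.** At step $t$, put $x_i=i/r_t$ and $K_i=K(\cdot-x_i)$. For $W\in\mathcal B$, a vector $v$ and a matrix $\mathsf c$, define the following elements of $\mathcal A$:
$$
M_l=m_t^{-1}\sum_iK_i^lW(\cdot,x_i)^l\quad(l=1,2),\qquad M_3=M_1^2-M_2/m_t,
$$
$$
L_t(v,W)=m_t^{-1/2}\sum_iv_iK_iW(\cdot,x_i),
$$
$$
U_t(\mathsf c,W)=m_t^{-3/2}\sum_{i,j}\mathsf c_{ij}K_iK_jW(\cdot,x_i)W(\cdot,x_j).
$$
The set $I_{t,a}=\{i:\chi_aK_i\not\equiv0\}$ has at most $Cm_t$ elements, and for each $t$ a pixel belongs to boundedly many such sets. Thus the $M_l$ are bounded linear or quadratic functions of $W$, uniformly in $t$.

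If $1/\sqrt2\le W\le1$ and $k\in\mathbb J_t$, then (3) and Cauchy–Schwarz place the values of $M_1^2,M_2,M_3$ at $k/r_t$ in a fixed interval $[1/C_0,C_0]$. Choose $\psi\in C_c^\infty(\mathbb R)$ equal to $x^{-1/2}$ there. Set
$$
\nu=M_1\psi(M_2),\qquad \Gamma_t(W,f)(x,y)=\tilde\phi\big(\nu(c_rx)\{f(c_ry)-f(c_rx)\}\big).
$$
With $\bar h_{ij}=\{h(V_i,V_j)-Q\}\mathbf 1\{i\ne j\}$, define
$$
W_0=1,\qquad f_t=D^{-1}\psi(M_3)^2U_t(\bar h,W_t),\qquad W_{t+1}=\Gamma_t(W_t,f_t).\tag{8}
$$
Here $M_l$ and $\nu_t=\nu$ are evaluated at $W_t$. By induction, (8) reproduces the relaxed procedure. For $k\in\mathbb J_t$, its adaptive factors are $W_t(k/r_t,x_i)$, and
$$
\sqrt{m_t}(\tau_k^t-Q)=Df_t(k/r_t),\qquad \tilde N_k^t=m_t\nu_t(k/r_t)^2.
$$

**Noise seminorms.** Fix $s'\in(d/2,s)$, and let $\delta_x\in H^{s'}$ represent evaluation at $x$. Using Hilbert tensor norms, with first factor $H^s$, put
$$
[v]_{t,a}=m_t^{-1/2}\Big\|\sum_iv_i(\chi_aK_i)\otimes\delta_{x_i}\Big\|,
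$$
$$
[\mathsf c]_{t,a}=m_t^{-3/2}\Big\|\sum_{i,j}\mathsf c_{ij}(\chi_aK_iK_j)\otimes\delta_{x_i}\otimes\delta_{x_j}\Big\|.
$$
Every elementary tensor here has norm at most $C$. Write $[\cdot]_t=\max_a[\cdot]_{t,a}$.

Let $\tilde\chi\in C_c^\infty$ equal one within distance one of the support of $\chi$. For $i\in I_{t,a}$ we have $g(x_i)=\langle\tilde\chi_ag,\delta_{x_i}\rangle$. Expanding $W$ in products therefore gives
$$
\|L_t(v,W)\|\le C[v]_t\|W\|,\qquad \|U_t(\mathsf c,W)\|\le C[\mathsf c]_t\|W\|^2.\tag{9}
$$

Finally, let $\xi_i=2\{\mathbb E[h(V_i,V')\mid V_i]-Q\}$ and $e_{ij}=\bar h_{ij}-(\xi_i+\xi_j)/2$. The $\xi_i$ are independent, bounded and centered, with variance $\sigma^2$. Also
$$
U_t(\bar h,W)=M_1L_t(\xi,W)+U_t(e,W).\tag{10}
$$

**Lemma 2.** *For $p\ge2$, the $L^p$ norms of $[\xi]_{t,a}$, $[e]_{t,a}$ and $[\bar h]_{t,a}$ are at most $C\sqrt p$. That of $[e]_{t,a}$ is also at most $Cp/\sqrt{m_t}$.*

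*Proof.* Rio's inequality [13] for real martingale differences is
$$
\Big\|\sum d_i\Big\|_{L^p}^2\le(p-1)\sum\|d_i\|_{L^p}^2.\tag{11}
$$
It extends to finite-dimensional Hilbert spaces by taking inner products with an independent standard Gaussian vector. This bounds $[\xi]_{t,a}$ and $[\bar h-e]_{t,a}$.

For $i\ne j$, $e_{ij}$ is centered given either observation. Apply (11) first to the larger index and then, conditionally, to the smaller one. The off-diagonal terms contribute at most $Cp/\sqrt{m_t}$, and the diagonal contributes at most $C/\sqrt{m_t}$. Since $[e]_{t,a}\le C\sqrt{m_t}$ always, the geometric mean of the two bounds gives $C\sqrt p$. ∎

### C. Proofs of Theorems 1 and 2

Put $p_0=2+\vartheta^2/(2\bar\sigma^2)$. Call an event *rare* if its probability is $O(n^{-p_0})$, uniformly in its location and scale. Constants may depend on $p_0$. We may discard $O(n\log n)$ rare events.

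Condition (3) gives $T\le C\log n$, so there are $O(n\log n)$ nonempty sets $I_{t,a}$. By Lemma 2 and Markov's inequality, we may assume
$$
[\bar h]_t\le CD\quad\text{for all }t.\tag{12}
$$

**Step 1: noise across scales.** For $A\ge1$, define $\|g\|_A=\max(\|g\|_\infty,\|g\|/A)$ and
$$
B_t(g,g')=D^{-1}m_t^{-3/2}\sum_{i,j}\bar h_{ij}g(x_i)g'(x_j)K_iK_j,
$$
$$
E_{t,a}=\sup\{\|\chi_aB_t(g,g')\|_{H^s}:\|g\|_A,\|g'\|_A\le1\}.
$$
We claim that there is $C_1$, independent of $A$ and $j$, with the following property. For fixed $A,j$, distinct steps $t_1,\dots,t_j$ and any $a_1,\dots,a_j$,
$$
\sum_{l=1}^jE_{t_l,a_l}\le C_1\sqrt j\tag{13}
$$
holds on (12), outside a rare event.

By Rellich's theorem, the set $\{\tilde\chi_ag:\|g\|_A\le1\}$ has an $\epsilon$-net in $H^{s'}$ consisting of its own members. The size of the net depends only on $A$ and $\epsilon$. By (12), passing to net points changes each term by at most $CA\epsilon$. Take $\epsilon=1/(Aj)$.

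For a fixed choice of net points, the sum has mean $O(jA^2/D)=o(1)$. Since $|g|,|g'|\le1$, its bounded differences are at most
$$
c_i=CD^{-1}\sum_lm_{t_l}^{-1/2}\mathbf 1\{i\in I_{t_l,a_l}\}.
$$
Consequently
$$
\sum_ic_i^2\le CD^{-2}\sum_{l,l'}\omega^{|t_l-t_{l'}|/2}\le Cj/\log n.
$$
McDiarmid's inequality and a union bound over the nets prove (13).

**Step 2: one iteration.** Put $\lambda_t=1+\|f_t\|+\|f_t\|_A\|\nu_t\|$, with $f_{-1}=\nu_{-1}=0$. Note that
$$
f_t(x)=\psi(M_3(x))^2\,B_t\big(W_t(x,\cdot),W_t(x,\cdot)\big)(x).\tag{14}
$$
Suppose step $t$ is run with a bilinear map satisfying $\|B_t(g,g')\|\le E\|g\|_A\|g'\|_A$, where $E\le CC_1$. We show that there are $C_2,C_3\ge1$, independent of $A$, such that $\|f_{t-1}\|_\infty\le C_2$ and $C_3\lambda_{t-1}\le A$ imply
$$
\|f_t\|_\infty\le C_2,\qquad \|f_t\|+\|\nu_t\|\le C_3\lambda_{t-1},\qquad \lambda_t\le1+C_3E\lambda_{t-1}.\tag{15}
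$$

Drop the index $t-1$ and suppress the dilation by $c_r$. Both $\|\nu\|_\infty$ and $\|f\|_A$ are bounded. For some $G\in C_c^\infty(\mathbb R^3)$,
$$
W_t(x,y)=1+\{f(y)-f(x)\}G(\nu(x),f(x),f(y)).
$$
If $f\ne0$, Fourier inversion writes $W_t-1$ as an integral, over $\varsigma\in\mathbb R^3$, of the products
$$
\big(\|f\|_Ae^{\mathrm i(\varsigma_1\nu+\varsigma_2f)}\big)\otimes\frac{fe^{\mathrm i\varsigma_3f}}{\|f\|_A}
\qquad\text{and}\qquad
\big(fe^{\mathrm i(\varsigma_1\nu+\varsigma_2f)}\big)\otimes e^{\mathrm i\varsigma_3f}.
$$
Apply (6) and (7), and absorb powers of $1+|\varsigma|$ into $\hat G$. Then $W_t$ is an integral of products $\varphi\otimes g$ against a measure of total variation at most $C$, where
$$
\|\varphi\|_\infty\le1,\qquad\|\varphi\|\le\lambda,\qquad\|g\|_A\le1.
$$
This also holds when $f=0$.

It follows that $\|M_l\|\le C\lambda$. The $M_l$ have bounded sup norms, so Lemma 1 gives $\|\nu_t\|+\|\psi(M_3)^2\|\le C\lambda$. Inserting the representation into (14) and using (6) gives $\|f_t\|\le CE\lambda$ and $\|f_t\|_\infty\le CE$. Hence $\|f_t\|_A\le CE$, and the last two bounds in (15) follow.

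For the first bound, Lemma 1 gives $\|W_t(x,\cdot)\|\le C\lambda\le A$ when $C_3$ is large. Since $0\le W_t\le1$, we have $\|W_t(x,\cdot)\|_A\le1$. Thus (14) gives $\|f_t\|_\infty\le C'E$ with $C'$ independent of $C_2$. We choose $C_2$ from this bound first, and $C_3$ afterwards.

**Step 3: all iterations.** Put $\alpha_t=1+\|f_t\|+\|\nu_t\|$. If $\|f_t\|_\infty\le C_2$ and $\alpha_t\le A$, then $\lambda_t\le C\alpha_t$.

Fix $j$, a step $t\ge j$ and a location $a$. On the support of $\chi_a$, the pair $(f_t,\nu_t)$ uses the values of $B_l$, for $t-j\le l\le t$, only on a ball of radius $Cc_r^j$ about $c_r^{t-l}a$. Multiply $B_l$ by the sum of the $\chi_{a'}$ whose supports meet that ball, and rerun these steps from the state at step $t-j-1$. This leaves $(\chi_af_t,\chi_a\nu_t)$ unchanged.

The modified maps have bounds $E_l=C\max_{a'}E_{l,a'}$, and the number of choices of the $a'$ depends only on $j$. By (13), outside a rare event, $E_l\le CC_1$ and $\sum_{l=t-i}^{t-1}E_l\le CC_1\sqrt i$ for every $i\le j$. The arithmetic–geometric mean inequality gives
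$$
\prod_{l=t-i}^{t-1}C_3E_l\le(C/\sqrt i)^i.
$$
Only $O(n\log n)$ pairs $(t,a)$ involve nonzero maps, so we may assume this for all pairs.

The right side is summable in $i$. As long as the hypotheses of Step 2 hold, iterating (15) and taking suprema over $a$ yields
$$
\alpha_t\le C_4+C(C/\sqrt j)^j\alpha_{t-j-1},\qquad\|f_t\|_\infty\le C_2.
$$
The constants are independent of $A$ and $j$. For $t<j$, starting from step $-1$ gives $\alpha_t\le C_4$ in the same way.

Choose $j$ so that the coefficient of $\alpha_{t-j-1}$ is at most $1/2$. Each step multiplies $\lambda$ by at most a constant. We can therefore choose $A$ so large that $C_3\lambda\le A$ throughout any $j+1$ steps starting from $\alpha\le2C_4$. Induction now justifies every use of Step 2 and proves $\alpha_t\le2C_4$ for all $t$.

**Step 4: reduction to fixed weights.** By Lemma 1, each profile $W_t(k/r_t,\cdot)$ belongs to the deterministic class
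$$
\mathcal W=\{g:1/\sqrt2\le g\le1,\ \|g\|\le C\}.
$$
Fix $t$ and $k\in\mathbb J_t$. For $g\in\mathcal W$, put $w_i=\ell_i^t(k)g(x_i)$ and $Y(g)=\sqrt{N(w)}\{\tau(w)-Q\}$. With $W=1\otimes g$ and all functions evaluated at $k/r_t$,
$$
Y(g)=DM_1M_2^{-1/2}M_3^{-1}B_t(g,g).
$$
By (12),
$$
|Y(g)-Y(g')|\le CD\max_a\|\tilde\chi_a(g-g')\|_{H^{s'}},
$$
where $a$ ranges over the boundedly many indices with $\chi_a(k/r_t)\ne0$. Thus, for each $\epsilon>0$, a deterministic net of bounded size approximates $Y$ on $\mathcal W$ within $\epsilon D$.

For a net point and a constant $\vartheta'>0$,
$$
\mathbb P(|Y(g)|>\vartheta'D)\le n^{-\vartheta'^2/(2\bar\sigma^2)+o(1)}.\tag{16}
$$
For $\bar\sigma=2$ this is Proposition 1. When $m_0/\log n\to\infty$, use (10) to write
$$
Y(g)=\{1+O(1/m_t)\}\langle w/|w|,\xi\rangle+O(\max_a[e]_{t,a}).
$$
By Lemma 2, the remainder is $O(\log n/\sqrt{m_t})=o(D)$, except with probability smaller than any prescribed power of $1/n$. Since $w_i/|w|\le Cm_t^{-1/2}$, Bernstein's inequality proves (16).

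Take a union bound over $k$, $t$ and the nets, with $\vartheta'=\vartheta-\epsilon$, and let $\epsilon\downarrow0$. This proves the estimation bound for the relaxed procedure.

That procedure satisfies $N_k^t/2\le\tilde N_k^t\le2N_k^t$. By (4), its kernel arguments have absolute value at most $(1+2S_b)\vartheta$, and its freezing statistics are at most $(1+2S_b)\vartheta D$. It therefore agrees with SACA, which proves Theorem 1. ∎

For Theorem 2, intersect the two events. For $k$ and $i$ in different sets,
$$
\sqrt{\tilde N_k^T}\,|\tau_i^T-\tau_k^T|\ge\sqrt{N/2}\,|Q_1-Q_2|-2\vartheta D\ge z_1D.
$$
If $T=T^L$, the freezing rule keeps each later estimate within $\eta D/\sqrt{N/2}$ of its value at $T^L$. This costs at most a further $2\eta D$. ∎

### D. Proof of Proposition 2

Take $\mathbb J=\{k\}$ and translate so that $k=0$. Then $|\mathbb S_0|\le Cm$, and at most $C\omega^{-(T-t)}$ of the sets $I_{t,a}$ are nonempty at step $t$. Define the Hilbert seminorm
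$$
R(v)^2=\sum_{t\le T}\omega^{2(T-t)}\sum_a[v]_{t,a}^2.
$$
Let $\mathbf 1_i$ denote a coordinate vector. Since $m_t=m\omega^{T-t}$,
$$
R(\mathbf 1_i)\le Cm^{-1/2},\qquad R(v)+[v]_t\le C|v|,\qquad [v]_t\le\omega^{-(T-t)}R(v).\tag{17}
$$

Consider the recursion with input $v$ and real perturbations $\varepsilon_t\in\mathcal A$:
$$
W_0=1,\qquad W_{t+1}=\Gamma_t\big(W_t,\ M_1\psi(M_1^2)^2L_t(v,W_t)+\varepsilon_t\big).\tag{18}
$$
Define the vector $u(W)$ by $\langle u(W),\zeta\rangle=\psi(M_2(0))L_T(\zeta,W)(0)$. Put $\rho=\omega^4/2$.

**Lemma 3.** *There is a constant $\epsilon_0>0$ with the following property. If $\max_t[v]_t<\epsilon_0$ and $\max_t\|\varepsilon_t\|\le\epsilon_0$, then $\|W_t-1\|\le\epsilon_0$ for all $t$, and*
$$
\|W_T(v,\varepsilon)-W_T(v,0)\|\le\sum_{t<T}\rho^{T-t}\|\varepsilon_t\|.\tag{19}
$$
*On this convex set of inputs, $\mathbf u(v)=u(W_T(v,0))$. This map is even, and for $0\le j\le4$,*
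$$
|\langle d^j\mathbf u(v)[\zeta_1,\dots,\zeta_j],\zeta_0\rangle|\le C\prod_{l=0}^jR(\zeta_l).\tag{20}
$$

*Proof.* The map $\Gamma_t$ is even in $f$, and $\Gamma_t(W,0)=1$. On bounded sets, Lemma 1 therefore gives $\|\Gamma_t-1\|\le C\|f\|^2$ and $\|d\Gamma_t\|\le C\|f\|$.

Regard one step of (18) as a function of $(W,v,\varepsilon_t)$, measuring increments of $v$ by $[\cdot]_t$. By (9), on the stated domain it lies within $C\epsilon_0^2$ of one. Its first derivative is at most $C\epsilon_0$, and its derivatives through order four are bounded. Choose $\epsilon_0$ with $C\epsilon_0\le\rho$. Induction and the mean value theorem give the first two assertions.

For small $\epsilon_0$, all kernel arguments lie in $[-z_0,z_0]$. With $\varepsilon=0$, (18) then reproduces the recursion of Section II-B. Evenness follows by induction.

For directions with $R(\zeta_l)\le1$, we claim $\|d^jW_t\|\le C\omega^{-j(T-t)}$ for $1\le j\le4$. Given the claim for lower orders, the chain rule and (17) yield
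$$
\|d^jW_{t+1}\|\le\rho\|d^jW_t\|+C\omega^{-j(T-t)}.
$$
Since $\rho\omega^{-j}\le1/2$, the claim follows. Composing with $u(W)$ and using (9) proves (20). ∎

By (17) and (20), $u\mapsto\mathbf u(\gamma u)$ is a contraction of the closed unit ball for $\gamma\le\gamma_0$. Its fixed point is Lipschitz in $\gamma$. Evenness gives $d\mathbf u(0)=0$ and $d^3\mathbf u(0)=0$. Hence $|u_\gamma-u_0|\le C\gamma^2$ and, entrywise,
$$
J_\gamma=\gamma\,d^2\mathbf u(0)[u_0,\cdot]+O(\gamma^3/m).
$$
The entries of $J_\gamma$ are $O(\gamma/m)$ and are $(C/m)$-Lipschitz in $\gamma$. The dimension is at most $Cm$, so its trace and Frobenius norm are $O(\gamma)$. The series
$$
\log\Psi_k(\gamma)=\sum_{l\ge1}\operatorname{tr}\{(\gamma J_\gamma)^l\}/l
$$
now gives the Lipschitz bound and the expansion, with $\beta_k=\operatorname{tr}d^2\mathbf u(0)[u_0,\cdot]$.

To compute this trace for $T\ge1$, write $u=u_0$. Let $P_i$ be the vector $\ell^{T-1}(i)$ normalized to sum to one, and put $\mathbf b_i=(N_k^{T-1})^{1/2}(P_i-P_k)$. Expanding (1) and normalizing gives
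$$
\mathbf u_i(v)=u_i\Big\{1-\kappa\langle\mathbf b_i,v\rangle^2+\kappa\sum_ju_j^2\langle\mathbf b_j,v\rangle^2\Big\}+O(|v|^4).
$$
Therefore
$$
\beta_k=2\kappa\sum_iu_i\langle\mathbf b_i,u\rangle\{u_i\langle\mathbf b_i,u\rangle-(\mathbf b_i)_i\}.
$$
Under the conditions for (5), Riemann sums give, uniformly over the final window,
$$
\sqrt m\,u_i=k_1(x_i)+o(1),\qquad\langle\mathbf b_i,u\rangle=-\Upsilon(x_i)+o(1),
$$
$$
\sqrt m\,(\mathbf b_i)_i=k_2(0)-k_2(x_i)+o(1).
$$
This proves (5).

Both $k_1$ and $k_2$ are mixtures of indicators of centered balls. Two balls overlap most when concentric, so $\Upsilon\ge0$. A positive measure of pairs have the ball of $k_2$ inside that of $k_1$. Moving its center to the boundary of the support of $k_1$ strictly reduces the overlap. Thus $\Upsilon>0$ on that boundary and, by continuity, just inside it. Since $k_2(0)\ge k_2(x)$, we obtain $\beta>0$ when $\kappa>0$. ∎

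### E. Proofs of Theorem 3 and Corollary 1

**Step 1: removing the degenerate part.** Let $\mathcal G$ be the event that $[\xi]_t\le c_0D$ and $[e]_t\le c_0D$ for all $t$, where $c_0$ is a small constant. Lemma 2 and $D^2\ge CT$ give
$$
\mathbb P(\mathcal G^c)\le C\omega^{-T}e^{-c'D^2}\le e^{-c''D^2}.
$$
By (10), recursion (8) is (18) with $v=\xi/D$ and
$$
D\varepsilon_t=\{\psi(M_3)^2-\psi(M_1^2)^2\}M_1L_t(\xi,W_t)+\psi(M_3)^2U_t(e,W_t).
$$
While $\|W_t-1\|\le\epsilon_0$, the bound $[\xi]_t\le C\sqrt{m_t}$ gives
$$
\|\varepsilon_t\|\le C([e]_t+m_t^{-1/2})/D.
$$
By induction, Lemma 3 applies on $\mathcal G$, and $\|f_t\|\le C(c_0+1/D)$. For small $c_0$, the relaxed procedure therefore agrees with SACA.

Moreover, $\sigma Z_k=\langle u(W_T),\xi\rangle+D\nu_T(0)\varepsilon_T(0)$. By (19), on $\mathcal G$,
$$
|\sigma Z_k-\langle\mathbf u(\xi/D),\xi\rangle|\le H:=C\sum_{t\le T}\rho^{T-t}([e]_t+m_t^{-1/2}).\tag{21}
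$$
Bounding each maximum over $a$ by a sum, Lemma 2 gives $\|H\|_{L^p}\le Cp/\sqrt m$.

By passing to subsequences, it suffices to treat bounded $z$ and $z\to\infty$. In the first case, (20) and (21) show that on $\mathcal G$,
$$
|\sigma Z_k-\langle u_0,\xi\rangle|\le H+CR(\xi)^2/D.
$$
The right side tends to zero in probability. Lyapunov's theorem and $\Psi_k(\sigma z/D)\to1$ finish this case.

Now let $z\to\infty$. Add the requirement $H\le Cz^2/\sqrt m$ to $\mathcal G$, with $C$ large. If $c$ is small, then $\mathbb P(\mathcal G^c)\le2e^{-z^2}=o(\bar\Phi(z))$. On $\mathcal G$ we have $zH=o(1)$.

**Step 2: tilting at the fixed point.** Put $\gamma=\sigma z/D$, $u=u_\gamma$ and $J=J_\gamma$. Define
$$
\zeta=\xi/\sigma-zu,\qquad S=z\langle u,\zeta\rangle,\qquad\zeta^\perp=\zeta-\langle u,\zeta\rangle u,\qquad R=R(\zeta).
$$
By (17) and (20), $|u_i|\le Cm^{-1/2}$ and $R(\zeta^\perp)\le CR$.

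Let $\mathbb P^*$ have density proportional to $\exp(z\langle u,\xi\rangle/\sigma)$ with respect to $\mathbb P$. The coordinates remain independent and bounded. Taylor expansion of their cumulant generating functions gives
$$
\mathbb E^*\zeta_i=O(z^2/m),\qquad\mathbb E^*\zeta_i^2=1+O(z/\sqrt m),\tag{22}
$$
$$
d\mathbb P/d\mathbb P^*=\exp\{-z^2/2-S+O(z^3/\sqrt m)\}.\tag{23}
$$

On $\mathcal G$, let $\Delta=z\{\mathbf u(\xi/D)-u\}$. Since $u$ and $u+\Delta/z$ are unit vectors,
$$
z\{\langle\mathbf u(\xi/D),\xi\rangle/\sigma-z\}=S+\langle\Delta,\zeta\rangle-|\Delta|^2/2.
$$
We have $\xi/D=\gamma u+(\gamma/z)\zeta$ and $\mathbf u(\gamma u)=u$. Taylor's theorem and (20) therefore give, for every $\zeta'$,
$$
|\langle\Delta,\zeta'\rangle|\le C\gamma R\,R(\zeta'),\qquad|\langle\Delta-\gamma J\zeta,\zeta'\rangle|\le CR^2R(\zeta')/z.
$$
Introduce the quadratic form
$$
q=\gamma\langle J\zeta^\perp,\zeta^\perp\rangle-\gamma^2|J\zeta^\perp|^2/2.
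$$
It satisfies $|q|\le C\gamma R^2$ everywhere. On $\mathcal G$, the preceding estimates and (21) give
$$
|z(Z_k-z)-S|\le C\gamma R^2+o(1),\tag{24}
$$
$$
|z(Z_k-z)-S-q|\le C(R^3+|S|R)/z+o(1).\tag{25}
$$

**Step 3: weighted anticoncentration.** Call a vector *hybrid* if its coordinates are independent and each has either its law under $\mathbb P^*$ or the standard normal law. One coordinate may also be set to zero. There is $c_1>0$, independent of $\gamma\le\gamma_0$, such that every hybrid $\zeta$ satisfies
$$
\mathbb Ee^{c_1R^2}\le C,\qquad\mathbb Ee^{c_1R^2-|S|/2}\le C/z.\tag{26}
$$

To prove this, split the coordinates into two groups, each with $\sum u_i^2\ge1/3$. Let $R_1,R_2$ be the seminorms of the two parts. By (17) and (22), their means contribute $O(z^2/\sqrt m)$. The centered bounded coordinates contribute at most $C\sqrt p$ in $L^p$, by (11). So do the Gaussian coordinates, by diagonalization and Minkowski's inequality. Hence $\mathbb Ee^{4c_1R_l^2}\le C$ for small $c_1$.

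Given either group, the Berry–Esseen theorem for the other shows that $S$ lies in any unit interval with probability at most $C(z^{-1}+m^{-1/2})\le C/z$. The conditional mean of $e^{-|S|/2}$ is thus at most $C/z$. Since $e^{c_1R^2}\le e^{4c_1R_1^2}+e^{4c_1R_2^2}$, (26) follows.

Decrease $c$ so that $C\gamma\le c_1/16$ in (24) and in the bound on $q$. On $\mathcal G\cap\{Z_k>z\}$, and also on $\{S+q\ge-2\}$, we then have
$$
e^{-S}\le Ce^{c_1R^2/8-|S|}.\tag{27}
$$
By (26), the part of either event where $\max(R,|S|)>R_0$ contributes arbitrarily little to $z\mathbb E^*e^{-S}$ when $R_0$ is large. On the remaining part of $\mathcal G$, the error in (25) is $o(1)$. The contribution of $\mathcal G^c$ is $o(1)$ by (23).

Define $\mathcal I(y)=z\mathbb E^*[e^{-S}\mathbf 1\{S+q>y\}]$, which is bounded for $|y|\le1$ by (26) and (27). We have shown that, for every fixed $y\in(0,1)$,
$$
\mathcal I(y)-o(1)\le ze^{z^2/2}\mathbb P(Z_k>z)\le\mathcal I(-y)+o(1).\tag{28}
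$$

**Step 4: Gaussian replacement.** Let $\varpi$ be a fixed smooth function with values in $[0,1]$, vanishing on $(-\infty,-2]$ and equal to one on $[2,\infty)$. Put $\Omega(\zeta)=ze^{-S}\varpi(S+q)$. By (17) and (20),
$$
|\partial_iS|\le Cz/\sqrt m,\qquad|\partial_iq|\le CR/\sqrt m,\qquad|\partial_i^2q|\le C/m.
$$
Together with (27), these give
$$
|\partial_i^j\Omega|\le C_\varpi z(z/\sqrt m)^je^{c_1R^2/2-|S|/2}\qquad(1\le j\le3).
$$
Changing coordinate $i$ from zero to $x$ changes $S$ by at most $C|x|$. It replaces $R^2$ by at most $2R^2+Cx^2/m$.

Replace the coordinates by standard normals one at a time, expanding about zero in the coordinate being replaced. By (22) and (26), each replacement changes $\mathbb E\Omega$ by at most
$$
C_\varpi\Big(\frac{z^2}{m}\cdot\frac z{\sqrt m}+\frac z{\sqrt m}\cdot\frac{z^2}m+\frac{z^3}{m^{3/2}}\Big).
$$
There are at most $Cm$ coordinates, so the total error is $O(z^3/\sqrt m)=o(1)$.

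**Step 5: the Gaussian integral.** For standard Gaussian $\zeta$, the variable $S\sim N(0,z^2)$ is independent of $q$. Thus
$$
z\mathbb E[e^{-S}\mathbf 1\{S+q>y\}]=\frac1{\sqrt{2\pi}}\mathbb E\int_{y-q}^\infty e^{-x-x^2/(2z^2)}dx=\frac{e^{-y}}{\sqrt{2\pi}}\mathbb Ee^q+O(z^{-2}).
$$
The error bound uses $\mathbb E(1+q^2)e^q\le C$, which follows from (26).

Differentiating $|\mathbf u|^2=1$ at $\gamma u$ shows that the range of $J$ lies in $u^\perp$. Also,
$$
q-|\zeta^\perp|^2/2=-|(I-\gamma J)\zeta^\perp|^2/2.
$$
A linear change of variables on $u^\perp$ therefore gives
$$
\mathbb Ee^q=\frac1{\det\big((I-\gamma J)|_{u^\perp}\big)}=\frac1{\det(I-\gamma J)}=\Psi_k(\gamma).
$$

Approximate the indicator in $\mathcal I(y)$ from above and below by functions $\varpi$. Step 4 yields $\mathcal I(y)=(2\pi)^{-1/2}e^{-y}\Psi_k(\gamma)+o(1)$ for $|y|<1$. Let $y\downarrow0$ in (28), and use $\bar\Phi(z)\sim e^{-z^2/2}/(z\sqrt{2\pi})$. Since $\Psi_k$ is bounded above and away from zero, this proves the upper tail formula. The lower tail follows on replacing $\xi$ by $-\xi$ in (21), because $\mathbf u$ is even. ∎

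For Corollary 1, we have $z^2\sim2\log n'$, so Theorem 3 applies uniformly to the tested pixels. Part (a) follows from the Lipschitz bound on $\log\Psi_k$ and from $\bar\Phi(z+x/z)\sim e^{-x}\bar\Phi(z)$ for bounded $x$.

Part (b) follows from Proposition 2. A large $C$ makes the $O(\gamma^4)$ term smaller in absolute value than $\beta\gamma^2/2$.

In part (c), the scores are independent, so the family-wise error is $1-e^{-\mu}+o(1)$, where $\mu$ is the expected number of false rejections. By (b), $\liminf\mu\ge(1+\epsilon)\alpha$ for some $\epsilon>0$ independent of $\alpha$. Finally, $1-e^{-(1+\epsilon)\alpha}>\alpha$ for small $\alpha$. ∎
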